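\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{times,geometry,amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\def\biblioitem{\par \vskip 1ex \noindent \hangindent=2em \hangafter=1}

\title{On the canonical form of multivariate distributions\\
with linear regressions in low dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random vector with finite non-singular covariance matrix is said to have regression rank at most $k$ if each of its linear combinations belongs to a set of $k$ linear combinations on which the whole vector has linear regression. Rank one characterizes elliptical distributions, while scale mixtures of skew-normal distributions have rank at most two because of their canonical form. A converse is proved for every $k$, provided that the rank is detected by the finite moments. This condition holds whenever the moment generating function exists near the origin, and it cannot be omitted. The standardized vector is then uniformly distributed on the common level sets of an algebra of polynomials closed under the Laplacian, and a single $k$-dimensional marginal reproduces the distribution of every linear combination. In particular, in dimension at least three, a distribution of rank two with finite third moments and non-zero Mardia skewness has a canonical form with only one skewed component, apart from one exceptional class in each of the dimensions 5, 8, 14 and 26.
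\end{abstract}

\vspace{2ex}\noindent\emph{Key-words:} affine invariance, canonical form, characterization, isoparametric hypersurface, Laplacian algebra, linear regression, Mardia indices, skew-normal distribution.

\section{Introduction}

Two properties account for much of the tractability of elliptical distributions: an affine transformation makes them spherical, and their regression on any linear combination is linear. When the covariance matrix is finite the two properties are equivalent; see Vershik (1964), Nimmo-Smith (1979), Hardin (1982) and Eaton (1986). The equivalence marks the scope of methods which need a linear regression on a direction not known in advance, such as sliced inverse regression (Li, 1991).

The commonly used skewed families retain a weaker version of both properties. Azzalini and Capitanio (1999) gave a canonical form for the skew-normal distribution, in which one component is skewed and the others are spherical. Capitanio (2012) extended it to scale mixtures of skew-normal distributions, and used it to reduce the computation of the Mardia (1970) indices and of the mode to scalar problems. It follows from this form that the regression on any linear combination becomes linear once one further regressor is added, namely the skewed component. The same structure underlies the three-fund separation results of Simaan (1993) and Framstad (2011).

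These results start from a model which is built with a symmetry. The present paper considers the opposite direction. If every linear combination can be completed to a set of $k$ regressors with linear regression, must the distribution have a canonical form? No symmetry is assumed, and the additional regressors may depend in any way on the first one. To our knowledge, an answer has been published only for $k=1$.

The main result, Proposition~\ref{p:main}, gives a positive answer for every $k$, under the condition that the finite moments detect the number of regressors needed. The condition is automatic when the moment generating function exists near the origin, but it also admits heavy tails. The sample space is partitioned into compact sets on which the distribution is uniform, and one $k$-dimensional subspace meets all of them. These sets need not be the orbits of a group.

For $k=2$ the partitions are identified explicitly. In dimension at least three, if the third moments are finite and the Mardia skewness is not zero, the canonical form of Capitanio (2012) is the only possibility, except in dimensions 5, 8, 14 and 26. An example shows that some condition beyond linearity of the regressions is needed. Finally, the reductions of dimensionality for the Mardia indices and for the mode are extended to general $k$.

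The partitions come from the Laplacian algebras of Mendes and Radeschi (2020, 2023), and the subspaces are analogous to the generalized sections of Gorodski, Olmos and Tojeiro (2004). In those papers an algebra, an equidistant partition or a group is given at the outset. The main task here is to construct such a structure from conditional means alone.

\section{The linear canonical form and the regression rank}\label{s:rank}

Throughout, $Y$ is a random vector of dimension $d\ge2$, with mean $\mu$ and finite non-singular covariance matrix $\Sigma$. We write $X=\Sigma^{-1/2}(Y-\mu)$, and $\varphi$ denotes the characteristic function of $X$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

\begin{definition}
The variate $Y$ has a linear canonical form of order $m$ if some non-singular affine transform $(Y_1^*,Y_2^*)$ of $Y$, with $Y_1^*$ of dimension $m$, has the same distribution as $(Y_1^*,OY_2^*)$ for every orthogonal matrix $O$.
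\end{definition}

The canonical form of Capitanio (2012) has order one. A unified skew-normal distribution with $m<d$ latent variables (Arellano-Valle and Azzalini, 2006) has one of order $m$, and so do its scale mixtures.

\begin{definition}
A subspace $V\subset\Real^d$ is a regression subspace for $Y$ if $E(Y\mid v\T Y,\ v\in V)$ is an affine function of the conditioning variables. The regression rank of $Y$, or simply its rank, is the smallest $k$ such that every $t\in\Real^d$ lies in a regression subspace of dimension at most $k$.
\end{definition}

The rank is affine invariant, and regression subspaces will refer to $X$ unless otherwise stated. For $X$ the defining condition is $E(X\mid \Pi_VX)=\Pi_VX$, which is self-consistency in the sense of Tarpey and Flury (1996).

Say that $V$ is \emph{stable} for a continuously differentiable function $\psi$ if $\nabla\psi(s)\in V$ for all $s\in V$. For a complex function, conditions of this kind refer to its real and imaginary parts. Intersections and limits of stable subspaces are stable. For $n\perp V$, we have $E(n\T X\mid\Pi_VX)=0$ if and only if $E\{n\T X\exp(is\T X)\}=0$ for all $s\in V$. Hence
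\begin{equation}\label{f:criterion}
 V \text{ is a regression subspace}\quad\Longleftrightarrow\quad V\text{ is stable for }\varphi .
\end{equation}
The implication from right to left does not require standardization.

If a set of orthogonal maps preserves a distribution, the subspace of its fixed points is stable for the characteristic function. Thus a linear canonical form of order $m$ implies rank at most $m+1$. Similarly, a symmetric $k\times k$ random matrix which is invariant under orthogonal conjugation has rank at most $k$, and a left-spherical $n\times p$ random matrix has rank at most $p^2$.

Linear canonical forms have an elementary characterization, in which several linear combinations are prescribed at once.

\begin{proposition}\label{p:linear}
Let $m\ge1$ and $d\ge 3m+1$. Then $Y$ has a linear canonical form of order $m$ if and only if every subspace of dimension $m+1$ lies in a regression subspace of dimension at most $2m+1$.
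\end{proposition}
\emph{Proof.} In the canonical co-ordinates, every subspace containing the first $m$ axes is the fixed subspace of a reflection which preserves the distribution. This proves necessity.

Conversely, let $\psi$ stand for the real or the imaginary part of $\varphi$, and call $\spn\{t,\nabla\psi(t)\}$ a gradient plane when it has dimension two. By (\ref{f:criterion}), no $m+1$ gradient planes are linearly independent. Let $H$ be the sum of a maximal independent family of them, so that $\dim H^\perp\ge m+1\geq 2$. Every gradient plane meets $H$ non-trivially, and therefore
\[
 \nabla\psi(t)=\lambda_\psi(t)\,t+a_\psi(t),\qquad a_\psi(t)\in H,\qquad (t\notin H).
\]
It follows that $\psi$ is constant on the connected spheres where $\Pi_Ht$ and $|t|$ are fixed. Hence $\psi$ and $a_\psi$ are invariant under orthogonal maps of $H^\perp$.

Suppose that $m+1$ vectors $a_{\psi_i}(t_i)$ were independent. Rotating the $t_i$ so that their components in $H^\perp$ are mutually orthogonal would give $m+1$ independent gradient planes. Thus all the $a_\psi(t)$ lie in a subspace $H_0$ of dimension $m$. By continuity $\nabla\psi(t)\in\Real t+H_0$ for all $t\notin H_0$, and as before $\varphi$ is invariant under orthogonal maps of $H_0^\perp$. \emph{QED}

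\medskip
When only one linear combination is prescribed, the gradient planes at different points are no longer directly related, and a different method is needed. Put
\[
 P_j(t)=E(t\T X)^j
\]
for the integers $j\ge2$ such that $E|X|^j<\infty$. Let $V(t)$ be the smallest subspace which contains $t$ and is stable for all these polynomials. A regression subspace is stable for each $P_j$, so $\dim V(t)$ never exceeds the rank.

\begin{definition}
A variate $Y$ of rank $k$ is regular if $\dim V(t)=k$ for at least one $t$.
\end{definition}

\begin{proposition}\label{p:regular}
The variate $Y$ is regular in each of the following cases:
\begin{itemize}
\item[(i)] $E\exp(\varepsilon|Y|)<\infty$ for some $\varepsilon>0$;
\item[(ii)] $Y$ has rank one, or it has rank two and some $P_j$ is not a function of $|t|$.
\end{itemize}
\end{proposition}
\emph{Proof.} $(i)$ For $s\in V(t)$ and $n\perp V(t)$, the function $z\mapsto E\{n\T X\exp(izs\T X)\}$ is analytic in a strip around the real axis, and all its derivatives at zero vanish. So every $V(t)$ is a regression subspace. $(ii)$ Rank one is trivial. If $P_j$ is not radial, then $t$ and $\nabla P_j(t)$ are independent for some $t$. \emph{QED}

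\medskip
When the third moments are finite, the Mardia skewness is $\gamma_{1,d}=\sum_{a,b,c}\{E(X_aX_bX_c)\}^2$. If it is positive, then $P_3$ is odd and not zero, and so it is not radial.

\section{Distributions of given rank and their canonical form}

\subsection{Distributions which are uniform on leaves}

\begin{definition}
A Laplacian algebra is an algebra $\A$ of real polynomials on $\Real^d$ which contains $1$ and $|x|^2$ and is closed under the Laplacian $\Delta$. The leaf of $x$ is the compact set
\[
 L(x)=\{y: Q(y)=Q(x)\text{ for all }Q\in\A\}.
\]
The rank of $\A$ is the smallest $k$ such that every point lies in a subspace of dimension at most $k$ which is stable for all $Q\in\A$.
\end{definition}

The invariants of a compact orthogonal group are an example, and their leaves are the orbits. Since $\Delta(|x|^2Q)-|x|^2\Delta Q=2dQ+4x\T\nabla Q$, a Laplacian algebra contains the homogeneous components of its members. In particular $L(rx)=rL(x)$ for real $r$.

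The averaging operator and the equidistance of leaves in the next proposition are known; see Lytchak and Radeschi (2018) and Mendes and Radeschi (2020, 2023). A short proof is included because their probabilistic form is needed.

\begin{proposition}\label{p:leaves}
Let $\A$ be a Laplacian algebra. There are probability measures $\nu_x$, weakly continuous in $x$, depending only on $L(x)$ and having support $L(x)$, such that $\M\psi(x)=\int\psi\dd\nu_x$ is the conditional expectation given the leaf under every spherical distribution. Moreover:
\begin{itemize}
\item[(i)] $K_j(x,y)=\int(z\T y)^j\,\nu_x(\mathrm{d}z)$ is symmetric, and belongs to $\A$ in each argument;
\item[(ii)] $\dist\{y,L(x)\}$ depends on $y$ only through $L(y)$.
\end{itemize}
\end{proposition}
\emph{Proof.} Write a homogeneous $Q\in\A$ of degree $j$ as $\sum_l|x|^{j-l}H_l$, with $H_l$ harmonic and homogeneous of degree $l$. The summands are eigenvectors of $|x|^2\Delta$ with distinct eigenvalues, so they belong to $\A$. Repeated application of $\Delta$ then gives $H_l\in\A$.

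Work first on the unit sphere with its uniform distribution. Let $\M$ be the orthogonal projection onto the closure of $\A$ in $L^2$. By the Stone--Weierstrass theorem it is the conditional expectation given all members of $\A$. If $(e_{li})_i$ is an orthonormal basis of the harmonics of degree $l$ in $\A$, then $\M$ sends each harmonic of degree $l$ to its projection on the span of the $e_{li}$. So $\M$ maps polynomials into $\A$. Being positive and fixing $1$, it extends to an operator on continuous functions, represented by probability measures $\nu_x$ which depend only on $L(x)$. Applying it to $\{Q-Q(x)\}^2$ shows that $\nu_x$ is concentrated on $L(x)$. For general $x$, define $\nu_x$ by dilation.

By the Funk--Hecke formula there are constants $c_{jl}$ such that
\[
 K_j(x,y)=\sum_{l\le j,\ j-l\text{ even}}c_{jl}\,(|x|\,|y|)^{j-l}\sum_i e_{li}(x)e_{li}(y),
\]
which proves $(i)$. Hence the distribution of the bounded variable $z\T y$ under $\nu_x$ depends on $y$ only through $L(y)$. So does the upper end of its support, and therefore so does the distance from $y$ to the support of $\nu_x$. This distance vanishes at some point of $L(x)$, hence at all of them. Thus the support is $L(x)$, and $(ii)$ follows. \emph{QED}

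\medskip
Given $X$, draw $\tilde X$ from $\nu_X$. We call $X$ \emph{leaf-uniform} for $\A$ if $\tilde X$ has the same distribution as $X$. This means that, conditionally on its leaf, $X$ is distributed like a standard normal vector.

The kernel $K(x,t)=\int\exp(iz\T t)\,\nu_x(\mathrm{d}z)=\sum_j i^jK_j(x,t)/j!$ is symmetric. Hence the characteristic function of $\tilde X$ is
\begin{equation}\label{f:kernel}
 E\,K(X,t)=E\,K(t,X)=\M\varphi(t).
\end{equation}
So $X$ is leaf-uniform if and only if $\varphi$ is constant on leaves. If $X$ has a continuous density $f$, then $\tilde X$ has density $\M f$, because $\M$ is self-adjoint on each sphere. In that case an equivalent condition is that $f$ is constant on leaves. None of these remarks requires standardization.

\subsection{The algebra associated with a family of stable subspaces}\label{s:algebra}

In this subsection $\mathcal P$ is any family of homogeneous polynomials of positive degree, and $V(t)$ is the smallest subspace which contains $t$ and is stable for all of them. Put
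\[
 k=\max_t\dim V(t),\qquad G=\{t:\dim V(t)=k\}.
\]

For $Q$ homogeneous of degree $j\ge1$, write $\nabla Q(x)=q(x,\ldots,x)$, where $q$ is symmetric and $(j-1)$-linear; it is a constant vector if $j=1$. By polarization, a subspace is stable for $Q$ exactly when it is closed under $q$. Let $\mathcal T_0$ be the smallest set of polynomial maps of $\Real^d$ which contains the identity and is closed under the operations $(T_1,\ldots,T_{j-1})\mapsto q(T_1,\ldots,T_{j-1})$ for $Q\in\mathcal P$. Then
\[
 V(t)=\spn\{T(t):T\in\mathcal T_0\}.
\]
Hence $G$ is the complement of a proper algebraic subset, and $\Pi(x)=\Pi_{V(x)}$ is smooth on $G$. Also $V(rx)=V(x)$ for $r\neq0$. If $t\in G$, then $V(t)\cap G$ is dense in $V(t)$, and $V(s)=V(t)$ at each of its points.

Call a continuously differentiable function $\psi$ on $\Real^d$ \emph{basic} if $\nabla\psi(x)\in V(x)$ for all $x\in G$. Every $V(t)$ with $t\in G$ is then stable for $\psi$. The basic polynomials form an algebra $\A$, which contains $\mathcal P$ and $|x|^2$. Define $\mathcal T\supset\mathcal T_0$ in the same way as $\mathcal T_0$, using all homogeneous members of $\A$ of positive degree. Each $T\in\mathcal T$ maps each $V(t)$, $t\in G$, into itself.

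Neighbouring subspaces can be compared by a construction which is standard for totally geodesic foliations (Blumenthal and Hebda, 1983). Fix $t\in G$ and $V=V(t)$. For small $n\in V^\perp$, let $x(\tau)$, $|\tau|\le1$, be the solution of
\[
 x'=\{I-\Pi(x)\}n,\qquad x(0)=t,
\]
and put $V_\tau=V(x(\tau))$. For $s\in V$, let $h_\tau s$ be the curve which starts at $s$, lies in $V_\tau$, and has derivative orthogonal to $V_\tau$. In a moving frame these conditions form a linear differential equation. It follows that $h_\tau$ is a linear isometry from $V$ onto $V_\tau$, depending smoothly on $(n,\tau)$, and that $h_\tau t=x(\tau)$.

If $\psi$ is basic, then $\psi(h_\tau s)$ has derivative zero in $\tau$. Therefore, for $s\in V$ and $T\in\mathcal T$,
\begin{equation}\label{f:transport}
 \psi(h_\tau s)=\psi(s),\qquad \nabla\psi(h_\tau s)=h_\tau\nabla\psi(s),\qquad T(h_\tau s)=h_\tau T(s).
\end{equation}
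The second identity follows from the first by differentiation within $V$, and the third follows by polarization and induction. Conversely, a continuously differentiable function which is constant along all the curves $x(\tau)$ is basic, since $x'(0)=n$. In particular
\begin{equation}\label{f:gram}
 T\T\tilde T\in\A\qquad(T,\tilde T\in\mathcal T).
\end{equation}

The next proposition is the central step. The idea of controlling a Laplacian through focal points comes from the theory of singular Riemannian foliations; see Alexandrino and Radeschi (2015). Here no such foliation is available, and the focal points are controlled algebraically, over the complex field.

\begin{proposition}\label{p:laplace}
For $t\in G$ and $V=V(t)$ there is a homogeneous polynomial $J$ of degree $d-k$ on $V$, without zeros in $V\cap G$, such that every smooth basic function satisfies
\begin{equation}\label{f:radial}
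 \Delta\psi=\Delta_V\psi+\frac{\nabla J\T\nabla\psi}{J}\qquad\text{on }V\cap G,
\end{equation}
where $\Delta_V$ is the Laplacian of $V$. Moreover $\Delta\psi$ is basic. In particular, $\A$ is a Laplacian algebra of rank $k$.
\end{proposition}
\emph{Proof.} If $k=d$, take $J=1$. Otherwise, for $s\in V$ and $n\in V^\perp$, put
\[
 B_sn=\frac{\mathrm d}{\mathrm d\varepsilon}\,\Pi(t+\varepsilon n)s\,\Big|_{\varepsilon=0}.
\]
Differentiating $\Pi^2=\Pi$ shows that $B_s$ maps $V^\perp$ into itself. Differentiating $\Pi(x)x=x$ shows that $B_t$ is the identity. Since $B_s$ is linear in $s$, the polynomial $J(s)=\det B_s$ is homogeneous of degree $d-k$, and $J(t)=1$.

Let $T$ be any smooth map which sends each $V(x)$, $x\in G$, into itself. With $\Pi_\varepsilon=\Pi(t+\varepsilon n)$, we have $\Pi_\varepsilon T(\Pi_\varepsilon s)=T(\Pi_\varepsilon s)$. Differentiation at zero gives
\begin{equation}\label{f:focal}
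 B_{T(s)}=(I-\Pi_V)\,DT(s)\,B_s\qquad(s\in V),
\end{equation}
where $DT$ is the Jacobian matrix. For polynomial $T$ this identity extends to the complexification $V_{\mathbb C}$.

Suppose that $s\in V_{\mathbb C}$ and $B_sn=0$ for a complex vector $n$. Then $B_{T(s)}n=0$ for all $T\in\mathcal T_0$. If the vectors $T(s)$ span $V_{\mathbb C}$, linearity gives $n=B_tn=0$. We have shown that
\begin{equation}\label{f:nonzero}
 \spn\{T(s):T\in\mathcal T_0\}=V_{\mathbb C}\quad\Longrightarrow\quad J(s)\ne0 .
\end{equation}
In particular $J$ has no zeros in $V\cap G$. At a point $s$ of this set, (\ref{f:focal}) with $T=\nabla\psi$ shows that the trace of the Hessian of $\psi$ over $V^\perp$ is $\tr(B_{\nabla\psi(s)}B_s^{-1})$. Jacobi's formula for the derivative of a determinant now gives (\ref{f:radial}).

Let $J_\tau$ be the polynomial on $V_\tau$ constructed in the same way from the point $x(\tau)$. We claim that
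\begin{equation}\label{f:Jconstant}
 J_\tau\circ h_\tau=J .
\end{equation}
Choose $T_1,\ldots,T_k\in\mathcal T_0$ whose values at $t$ form a basis of $V$. In any fixed basis of $V$, let $\Theta(s)=\det\{T_1(s),\ldots,T_k(s)\}$. This is a non-zero polynomial which does not depend on $\tau$. If $s\in V_{\mathbb C}$ and $\Theta(s)\ne0$, then by (\ref{f:transport}) the vectors $T_i(h_\tau s)=h_\tau T_i(s)$ span the complexification of $V_\tau$. So $J_\tau(h_\tau s)\ne0$, by (\ref{f:nonzero}) applied at $x(\tau)$.

By the Nullstellensatz, every complex irreducible factor of $J_\tau\circ h_\tau$ therefore divides $\Theta$. There are only finitely many polynomials of degree $d-k$ which have this property and take the value $1$ at $t$. Since $J_\tau\circ h_\tau$ is continuous in $\tau$, it is constant, and (\ref{f:Jconstant}) is proved.

Formulae (\ref{f:transport}), (\ref{f:radial}) and (\ref{f:Jconstant}) show that $\Delta\psi(x(\tau))$ does not depend on $\tau$. Hence $\Delta\psi$ is basic. Finally, the subspaces $V(t)$, $t\in G$, and their limits are stable for $\A$ and cover $\Real^d$. So $\A$ has rank at most $k$, and equality holds because $\mathcal P\subset\A$. \emph{QED}

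\medskip
The following result passes from polynomials to functions with only one derivative. It is the step which allows heavy tails.

\begin{proposition}\label{p:basic}
Every basic function is constant on the leaves of $\A$.
\end{proposition}
\emph{Proof.} Fix $T_1,\ldots,T_k\in\mathcal T_0$ which are independent at some point, and let $\omega\ge0$ be their Gram determinant. Then $\omega\in\A$ by (\ref{f:gram}). The set $\{\omega>0\}$ is contained in $G$ and has full measure. By Cramer's rule, $\omega\Pi$ agrees on $G$ with a matrix of polynomials.

Suppose first that $\psi$ is basic, smooth and compactly supported. Inner products and expectations in this part refer to the standard normal distribution. The operator $N=\Delta-x\T\nabla$ is symmetric, and acts as multiplication by $-l$ on Hermite polynomials of degree $l$. Denote the corresponding component of a function by the subscript $l$. The function $x\T\nabla\psi$ is basic because $V(rx)=V(x)$. Hence, by Proposition~\ref{p:laplace}, every $N^j\psi$ is basic.

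Let $Z$ be a polynomial vector field with $Z(x)\perp V(x)$ on $G$, and put $p=x\T Z-\operatorname{div}Z$. Integration by parts gives
\[
 \langle\psi,N^jp\rangle=\langle N^j\psi,p\rangle=E(Z\T\nabla N^j\psi)=0\qquad(j=0,1,\ldots).
\]
As $p$ is a polynomial, each $p_l$ is a linear combination of the $N^jp$. Therefore
\[
 E(Z\T\nabla\psi_l)=\langle\psi_l,p\rangle=\langle\psi,p_l\rangle=0 .
\]
The choice $Z=\omega(I-\Pi)\nabla\psi_l$ yields $E\{\omega\,|(I-\Pi)\nabla\psi_l|^2\}=0$, so $\psi_l\in\A$. The operator $\M$ is a contraction in $L^2$ and fixes $\A$. Thus $\M\psi=\psi$ almost everywhere, and by continuity everywhere.

For a general basic $\psi$, put $\chi(x)=a(|x|^2,\omega(x))\psi(x)$, where $a$ is smooth with compact support in $(0,\infty)^2$. Then $\chi$ is basic and has compact support in $G$. Let $\eta_\varepsilon(|v|)$ be a smooth spherical density on $\Real^k$ supported in $|v|\le\varepsilon$, and define
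\[
 \chi^\varepsilon(x)=\int_{V(x)}\chi(x+v)\,\eta_\varepsilon(|v|)\dd v\qquad(x\in G),
\]
with $\chi^\varepsilon=0$ outside $G$. For small $\varepsilon$ this function has compact support in $G$, and $\chi^\varepsilon\to\chi$ uniformly.

Fix $t\in G$ and $V=V(t)$. The map $(n,s)\mapsto h_1s$, defined near $(0,t)$ in $V^\perp\times V$, has differential $(n,v)\mapsto n+v$ at that point. So it provides local co-ordinates near $t$. By (\ref{f:transport}), $\chi^\varepsilon(h_1s)=\chi^\varepsilon(s)$. The right-hand side does not depend on $n$, and it is smooth in $s$ because it is a convolution within $V$. Hence $\chi^\varepsilon$ is smooth and basic.

By the first part $\chi^\varepsilon$ is constant on leaves, and so is its limit $\chi$. Since $a$ is arbitrary, $\M\psi=\psi$ on the dense set where $x\neq0$ and $\omega>0$. Continuity completes the proof. \emph{QED}

\subsection{The canonical form}

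\begin{proposition}\label{p:main}
A regular variate $Y$ has rank at most $k$ if and only if $X$ is leaf-uniform for a Laplacian algebra of rank at most $k$. The `if' part does not require regularity.

If $Y$ is regular of rank $k$, every $t$ outside a proper algebraic subset lies in exactly one $k$-dimensional regression subspace $V$. The algebra can be chosen so that the following facts hold for every such $V$.
\begin{itemize}
\item[(i)] There is a compact group $W$ of orthogonal maps of $V$ such that every leaf meets $V$ in exactly one orbit of $W$.
\item[(ii)] Let $x^*$ be any point of $L(x)\cap V$. Then $x\T X$ and $(x^*)\T X$ have the same distribution. If $X$ has a continuous density $f$, then $f(x)=f(x^*)$.
\item[(iii)] The distribution of $X^*=\Pi_VX$ is the same for all such $V$, up to a linear isometry.
\end{itemize}
\end{proposition}
\emph{Proof.} Suppose that $X$ is leaf-uniform for an algebra $\A$. A subspace which is stable for $\A$ is stable for each $K_j(x,\cdot)$, and hence for the entire function $K(x,\cdot)$. Since $|\nabla_tK(x,t)|\le|x|$, formula (\ref{f:kernel}) may be differentiated under the expectation, and the subspace is stable for $\varphi$. This proves the `if' part.

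Now let $Y$ be regular of rank $k$, and apply Section~\ref{s:algebra} to $\mathcal P=\{P_j\}$. For $t\in G$, a regression subspace of dimension at most $k$ through $t$ exists and contains $V(t)$, so it equals $V(t)$. By (\ref{f:criterion}), $\varphi$ is basic. Propositions~\ref{p:laplace} and~\ref{p:basic} show that $\A$ is a Laplacian algebra of rank $k$ and that $\varphi$ is constant on its leaves. Thus $X$ is leaf-uniform.

The remaining statements rest on two facts. The first is that
\begin{equation}\label{f:nearest}
 \text{for } t\in G,\text{ every point of }L(x)\text{ nearest to }t\text{ lies in }V(t).
\end{equation}
Let $z$ be such a point. The curve $h_\tau t$ stays in $L(t)$, so Proposition~\ref{p:leaves}$(ii)$ gives $|h_\tau t-z|\ge|t-z|$. Differentiating the squares at $\tau=0$ gives $n\T z=n\T t=0$. This holds for all small $n\perp V(t)$, which proves (\ref{f:nearest}).

The second fact is that, if $s\in G$ and $s'\in L(s)$, then $s'\in G$ and there is a linear isometry $g:V(s)\to V(s')$ which takes $s$ to $s'$ and maps every point into its own leaf. Indeed, by (\ref{f:gram}) the families $\{T(s)\}$ and $\{T(s')\}$, $T\in\mathcal T$, have the same inner products. So $s'\in G$, and $T(s)\mapsto T(s')$ extends to an isometry $g$. By the construction of $\mathcal T$, it commutes with all the multilinear maps $q$. Hence $\nabla Q(gu)=g\nabla Q(u)$ for homogeneous $Q\in\A$ and $u\in V(s)$, and Euler's identity gives $Q(gu)=Q(u)$.

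$(i)$ By (\ref{f:nearest}), every leaf meets $V$. Let $W$ be the compact group of orthogonal maps of $V$ which send each point into its own leaf. The second fact gives $L(u)\cap V=Wu$ for $u\in V\cap G$. Let $s,s'$ be any two points of $V$ in the same leaf. For $u,u'\in V\cap G$, statement (\ref{f:nearest}) and Proposition~\ref{p:leaves}$(ii)$ give
\[
 \dist(u',Wu)=\dist\{u',L(u)\}\le|u'-s'|+\dist\{s,L(u)\}\le|u'-s'|+|u-s| .
\]
Letting $u\to s$ and $u'\to s'$, we obtain $s'\in Ws$.

$(ii)$ The points $rx$ and $rx^*$ lie in the same leaf, so $\varphi(rx)=\varphi(rx^*)$ for all real $r$. A continuous density of a leaf-uniform variate is constant on leaves.

$(iii)$ Given $t'\in G$, choose $s\in V\cap L(t')$. Then $s\in G$ and $V(s)=V$. The second fact provides an isometry from $V$ onto $V(t')$ which preserves $\varphi$, and so identifies the two marginal distributions. \emph{QED}

\medskip
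The $k$-dimensional variate $X^*$, together with the map $x\mapsto Wx^*$, plays the role of a canonical form. It determines the distribution of $X$ through
\[
 \varphi(t)=E\exp\{i(t^*)\T X^*\}.
\]
For $k=1$ the leaves are spheres, $W=\{\pm1\}$ and $t^*=\pm|t|$, and the classical characterization of elliptical distributions is recovered. For a linear canonical form of order one, the corresponding reduction is $t^*=(t_1,\pm|t_2|)$, where $t_2$ collects the last $d-1$ co-ordinates.

Statement (\ref{f:nearest}) has a financial reading. Suppose that a riskless asset is available and that the excess returns are $b+X$, with $b\in G$. Any portfolio $w$ can be replaced by the point of $L(w)$ nearest to $b$. This portfolio lies in $V(b)$, its centred return has the same distribution, and its mean is at least as large. Linear regression gives separation by $k$ risky funds for concave utilities (Ross, 1978). For regular variates the same funds therefore serve every increasing utility, concave or not.

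\section{Distributions of rank two}

In this section $d\ge3$. A homogeneous polynomial $F$ of degree $g$ will be called \emph{isoparametric} if
\begin{equation}\label{f:CM}
 |\nabla F|^2=g^2|x|^{2g-2},\qquad \Delta F=c\,|x|^{g-2}
\end{equation}
for a constant $c$, and its level sets $\{F=a\}$, $|a|<1$, on the unit sphere are connected hypersurfaces with exactly $g$ distinct principal curvatures, all constant. The following results are due to Cartan (1939) and M\"unzner (1980, 1981); see Cecil and Ryan (2024) for an exposition.
\begin{itemize}
\item[(a)] Let $u$ be a smooth function without critical points on an open subset of the unit sphere. Suppose that its spherical Laplacian and the length of its spherical gradient are functions of $u$. Then its level sets coincide locally with those of an isoparametric polynomial.
\item[(b)] The degree $g$ is one of $1,2,3,4,6$, and $c=0$ when $g$ is odd.
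\item[(c)] Degree three occurs exactly when $d=5,8,14$ or $26$. Up to an isometry, $\Real^d$ is then the space of Hermitian $3\times3$ matrices of trace zero over the real numbers, complex numbers, quaternions or octonions, respectively, with $|x|^2=\tr x^2$. The polynomial is the Cartan cubic $F(x)=\sqrt6\tr x^3$.
\end{itemize}
By (\ref{f:CM}) and the chain rule, the polynomials in $|x|^2$ and $F$ form a Laplacian algebra, denoted by $\A_F$.

\begin{proposition}\label{p:two}
Let $d\ge3$.
\begin{itemize}
\item[(i)] Suppose that some finite moment $P_j$ is not a function of $|t|$. Then $Y$ has rank two if and only if $X$ is leaf-uniform for $\A_F$, for some isoparametric polynomial $F$.
\item[(ii)] Suppose that $E|Y|^3<\infty$ and $\gamma_{1,d}>0$. Then $Y$ has rank two if and only if either it has a linear canonical form of order one, or $d\in\{5,8,14,26\}$ and $X$ is leaf-uniform for the algebra of a Cartan cubic.
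\end{itemize}
\end{proposition}
\emph{Proof.} $(i)$ Let $P=P_j$ be non-radial, and suppose that $Y$ has rank two. Then $Y$ is regular and $\varphi$ is basic. On the dense open set where $x$ and $\nabla P(x)$ are independent, they span $V(x)$. So, near a unit vector in this set, every basic function restricted to the sphere is a function of $P$.

By Proposition~\ref{p:laplace} this applies to $\Delta P$ and to $|\nabla P|^2=\frac12\Delta(P^2)-P\Delta P$. The spherical Laplacian of $P$ is $\Delta P-j(j+d-2)P$, and its spherical gradient has squared length $|\nabla P|^2-j^2P^2$. Hence (a) provides an isoparametric $F$ such that $x\wedge\nabla P\wedge\nabla F=0$ on an open cone. This is a polynomial identity, so it holds everywhere.

It follows that $V(x)=\spn\{x,\nabla F(x)\}$ on a dense set. By (\ref{f:CM}), these two vectors are independent whenever $|F(x)|<|x|^g$, and by continuity $\nabla\varphi(x)$ lies in their span at all such points. The corresponding leaves of $\A_F$ are connected, so $\varphi$ is constant on them. Their union is dense, and therefore the averaging operator of $\A_F$ fixes $\varphi$.

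Conversely, differentiating the first equation in (\ref{f:CM}) shows that $(\nabla^2F)\nabla F$ is a multiple of $x$. Hence $x\wedge\nabla F(x)$ is constant along the solutions of $x'=\nabla F(x)$. If $t$ and $\nabla F(t)$ span a plane, the solution through $t$ stays in that plane, and so does $\nabla F$ along it. By homogeneity $\nabla F$ maps an open subset of the plane into the plane, and as it is polynomial the whole plane is stable. Limits of such planes cover the remaining points. So $\A_F$ has rank at most two, and the same holds for $Y$ by Proposition~\ref{p:main}. Rank one is excluded because $P$ is not radial.

$(ii)$ Apply $(i)$ with $P_3$. If $g$ is even then $\varphi(t)=\varphi(-t)$, which contradicts $\gamma_{1,d}>0$. If $g=1$, leaf-uniformity is invariance under the orthogonal maps which fix an axis, and this gives a linear canonical form of order one. By (b) and (c) the only other case is a Cartan cubic. Conversely, both alternatives imply rank at most two, and $P_3\neq0$ excludes rank one. \emph{QED}

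\medskip
Related geometric statements, in which the length of the gradient is prescribed, are given by Wang (1987) and, for cubics, by Tkachev (2010).

The exceptional case occurs within the skew-symmetric construction of Azzalini and Capitanio (2003). Let $F$ be a Cartan cubic, and consider the density
\[
 2\,\phi_d(x)\,\Phi\{\alpha F(x)\},\qquad\alpha\ne0,
\]
where $\phi_d$ is the standard normal density and $\Phi$ is the $N(0,1)$ distribution function. It is leaf-uniform, so its moment polynomials $E\,K_j(X,\cdot)$ lie in $\A_F$. In particular the mean is zero. The second moments are those of $\phi_d$, since $F$ is odd. Also $P_3$ is a multiple of $F$, and it is not zero because $E\,F(X)\ne0$. The distribution thus has rank two and positive Mardia skewness. A linear canonical form of order one would force $P_3$ to vanish on a hyperplane. This is impossible, since the zero set of $F$ on the sphere has three distinct principal curvatures at every point.

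Among centrally symmetric distributions there are further possibilities. Ferus, Karcher and M\"unzner (1981) constructed isoparametric quartics, in arbitrarily large dimensions, whose level hypersurfaces are not orbits of any orthogonal group. This is why Proposition~\ref{p:main} is stated in terms of leaves and not of a symmetry group.

The next result shows that regularity cannot be omitted from Proposition~\ref{p:main}, nor the condition on the moments from Proposition~\ref{p:two}$(i)$.

\begin{proposition}
There is a standardized variate in $\Real^3$, with a density and finite moments of all orders, which has rank two and is not leaf-uniform for any Laplacian algebra of rank at most two.
\end{proposition}
\emph{Proof.} On the unit sphere let $\Gamma=\{\theta:\theta_1=\varepsilon\theta_2^3\}$. For small $\varepsilon>0$ this is a smooth closed curve, close to the equator together with its derivatives. It satisfies $\Gamma=-\Gamma$, and it is not a circle. Let $\rho$ be the geodesic distance from $\Gamma$, and put $u=\chi(\rho^2)$, where $\chi$ is smooth, strictly decreasing on $[0,1/4]$ and zero afterwards. For small $\varepsilon$, the function $u$ is smooth and even.

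Every point of the sphere lies on a great circle normal to $\Gamma$. Such a circle is close to a meridian, and by symmetry it is normal to $\Gamma$ at two antipodal points. It meets the band $\{\rho\le1/2\}$ only in the two normal arcs through these points, along which the gradient of $u$ is tangent to it. Its plane is therefore stable for $\psi(t)=a(|t|)\,u(t/|t|)$, where $a\not\equiv0$ is real, smooth and supported in $[1,2]$.

The inverse Fourier transform $p$ of $\psi$ is a real Schwartz function, all of whose moments vanish. Choose $c>0$ so that $f_0(x)=c\max_{|y|=|x|}|p(y)|$ is a density. Then $f_0+cp$ is a density with the same moments as $f_0$, and it becomes standardized after a change of scale. Its characteristic function is the sum of a radial function and $c\psi$. It is not radial, and the planes above are stable for it, so the rank is two.

Suppose that the variate were leaf-uniform for a Laplacian algebra of rank at most two. This algebra would contain a non-radial polynomial. The first part of the proof of Proposition~\ref{p:two}, with $\mathcal P$ the set of its homogeneous members of positive degree, would make $u$ a function of an isoparametric polynomial. In $\Real^3$ such a polynomial is linear, since a curve has only one principal curvature. Then the set $\Gamma$ where $u$ is maximal would be a circle, a contradiction. \emph{QED}

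\section{The Mardia indices and the mode}

Capitanio (2012) applied the canonical form to the Mardia indices and to the mode. Both reductions have a counterpart for regular variates of any rank. The integration formula below is of the type familiar for group actions, from Weyl's formula and the eigenvalue densities of random matrices.

\begin{proposition}
Let $Y$ be regular of rank $k$, and let $V$ and $J$ be as in Propositions~\ref{p:main} and~\ref{p:laplace}. There is a constant $c>0$ such that
\begin{equation}\label{f:weyl}
 \int_{\Real^d}\psi(x)\dd x=c\int_V\psi(s)\,|J(s)|\dd s
\end{equation}
for every continuous integrable $\psi$ which is constant on leaves. If $X$ has a continuous density $f$, the following facts hold.
\begin{itemize}
\item[(i)] Provided that the third or the fourth moments are finite, respectively, the Mardia indices of skewness and kurtosis are
\[
 \gamma_{1,d}=c\int_V E(s\T X^*)^3\,f(s)\,|J(s)|\dd s,\qquad
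 \beta_{2,d}=c\int_V|s|^4f(s)\,|J(s)|\dd s .
\]
\item[(ii)] The points of global maximum of $f$ form the union of the leaves through the points of global maximum of $f$ restricted to $V$. If $f$ has only one point of global maximum, it lies in every $V(t)$, $t\in G$.
\end{itemize}
\end{proposition}
\emph{Proof.} For $Q\in\A$ put $\ell(Q)=\int_VQ\,|J|\,e^{-|s|^2/2}\dd s$. If $Q$ is homogeneous of degree $j$, then (\ref{f:radial}) gives, almost everywhere on $V$,
\[
 (\Delta Q-jQ)\,|J|\,e^{-|s|^2/2}=\operatorname{div}_V\bigl(|J|\,e^{-|s|^2/2}\,\nabla Q\bigr).
\]
The field on the right is locally Lipschitz and decreases rapidly, so $j\,\ell(Q)=\ell(\Delta Q)$. The standard normal expectation on $\Real^d$ satisfies the same recursion. By induction on the degree, the two functionals are proportional on $\A$.

Since $J$ has degree $d-k$, both functionals have the radial weight $r^{d-1}e^{-r^2/2}$ in polar co-ordinates. Their angular parts are thus proportional on $\A$. By the Stone--Weierstrass theorem they are proportional on all continuous functions on the unit sphere which are constant on leaves. Integration over $r$ gives (\ref{f:weyl}).

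For $(i)$, use $\gamma_{1,d}=E\,P_3(X)$ and $\beta_{2,d}=E|X|^4$, and apply (\ref{f:weyl}) to $P_3f$ and $|x|^4f$. For $(ii)$, recall that $f$ is constant on leaves and that every leaf meets every $V(t)$, $t\in G$. \emph{QED}

\medskip
Consider finally a regular variate of rank two with a linear canonical form of order one, and $d\ge3$. The subspaces $V(t)$, $t\in G$, are then planes through the canonical axis, and $J(s)$ is proportional to $s_2^{d-2}$. The intersection of these planes is the axis itself. Part $(ii)$ thus places a unique mode on the canonical axis through the mean, in agreement with the alignment found by Capitanio (2012) for the skew-normal and skew $t$ distributions.

\subsection*{References}

\biblioitem Alexandrino, M.~M. \& Radeschi, M. (2015). Isometries between leaf spaces. \emph{Geom. Dedicata} \textbf{174}, 193--201.

\biblioitem Arellano-Valle, R.~B. \& Azzalini, A. (2006). On the unification of families of skew-normal distributions. \emph{Scand. J. Statist.} \textbf{33}, 561--574.

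\biblioitem Azzalini, A. \& Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. \emph{J. Roy. Statist. Soc., B} \textbf{61}, 579--602.

\biblioitem Azzalini, A. \& Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. Roy. Statist. Soc., B} \textbf{65}, 367--389.

\biblioitem Blumenthal, R.~A. \& Hebda, J.~J. (1983). De Rham decomposition theorems for foliated manifolds. \emph{Ann. Inst. Fourier} \textbf{33}, 183--198.

\biblioitem Capitanio, A. (2012). On the canonical form of scale mixtures of skew-normal distributions. arXiv:1207.0797.

\biblioitem Cartan, \'E. (1939). Sur des familles remarquables d'hypersurfaces isoparam\'etriques dans les espaces sph\'eriques. \emph{Math. Z.} \textbf{45}, 335--367.

\biblioitem Cecil, T.~E. \& Ryan, P.~J. (2024). On the work of Cartan and M\"unzner on isoparametric hypersurfaces. arXiv:2411.04231.

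\biblioitem Eaton, M.~L. (1986). A characterization of spherical distributions. \emph{J. Multivariate Anal.} \textbf{20}, 272--276.

\biblioitem Ferus, D., Karcher, H. \& M\"unzner, H.~F. (1981). Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math. Z.} \textbf{177}, 479--502.

\biblioitem Framstad, N.~C. (2011). Portfolio separation properties of the skew-elliptical distributions. Memorandum 02/2011, Department of Economics, University of Oslo.

\biblioitem Gorodski, C., Olmos, C. \& Tojeiro, R. (2004). Copolarity of isometric actions. \emph{Trans. Amer. Math. Soc.} \textbf{356}, 1585--1608.

\biblioitem Hardin, C.~D. (1982). On the linearity of regression. \emph{Z. Wahrsch. verw. Gebiete} \textbf{61}, 293--302.

\biblioitem Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} \textbf{86}, 316--327.

\biblioitem Lytchak, A. \& Radeschi, M. (2018). Algebraic nature of singular Riemannian foliations in spheres. \emph{J. Reine Angew. Math.} \textbf{744}, 265--273.

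\biblioitem Mardia, K.~V. (1970). Measures of multivariate skewness and kurtosis with applications. \emph{Biometrika} \textbf{57}, 519--530.

\biblioitem Mendes, R.~A.~E. \& Radeschi, M. (2020). Laplacian algebras, manifold submetries, and the inverse invariant theory problem. \emph{Geom. Funct. Anal.} \textbf{30}, 536--573. arXiv:1908.05796.

\biblioitem Mendes, R.~A.~E. \& Radeschi, M. (2023). Maximality of Laplacian algebras, with applications to invariant theory. \emph{Ann. Mat. Pura Appl.} \textbf{202}, 1011--1031. arXiv:2012.07914.

\biblioitem M\"unzner, H.~F. (1980, 1981). Isoparametrische Hyperfl\"achen in Sph\"aren, I and II. \emph{Math. Ann.} \textbf{251}, 57--71, and \textbf{256}, 215--232.

\biblioitem Nimmo-Smith, I. (1979). Linear regressions and sphericity. \emph{Biometrika} \textbf{66}, 390--392.

\biblioitem Ross, S.~A. (1978). Mutual fund separation in financial theory: the separating distributions. \emph{J. Econom. Theory} \textbf{17}, 254--286.

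\biblioitem Simaan, Y. (1993). Portfolio selection and asset pricing: three-parameter framework. \emph{Management Sci.} \textbf{39}, 568--577.

\biblioitem Tarpey, T. \& Flury, B. (1996). Self-consistency: a fundamental concept in statistics. \emph{Statist. Sci.} \textbf{11}, 229--243.

\biblioitem Tkachev, V.~G. (2010). A generalization of Cartan's theorem on isoparametric cubics. \emph{Proc. Amer. Math. Soc.} \textbf{138}, 2889--2895.

\biblioitem Vershik, A.~M. (1964). Some characteristic properties of Gaussian stochastic processes. \emph{Theory Probab. Appl.} \textbf{9}, 353--356.

\biblioitem Wang, Q.-M. (1987). Isoparametric functions on Riemannian manifolds, I. \emph{Math. Ann.} \textbf{277}, 639--646.

\end{document}
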